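# Wild Bootstrap for Mean Response Inference in Functional Linear Regression with Skewed Errors of Infinite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bootstrap theory for the mean response in functional linear regression assumes errors with finite variance. For a scalar mean, the wild bootstrap tolerates infinite variance if the errors are symmetric. We show that neither restriction is needed for the mean response at a new random curve when the truncation level $h$ grows faster than $\log n$. We assume that the regressor is a random multiple of a process with independent sub-Gaussian scores and regularly decaying eigenvalues, and that leverages and truncation bias are negligible. Theorem 1 shows that Rademacher multipliers then give asymptotically exact coverage under a tail condition that includes regular variation of any index above one. The errors may be skewed and heteroscedastic, and the studentized statistic need not be asymptotically normal. For Gaussian regressors, Theorem 2 shows that $h\gtrsim n^{2/p-1}\log n$ is the exact requirement for a slightly enlarged, non-studentized interval to be valid under every error law with a $p$-th moment, $1<p<2$. Theorem 3 treats errors with tails of order $t^{-p}$ and regressors whose random multiple is bounded above and below. Winsorizing the responses gives exact asymptotic coverage uniformly over this class. For Gaussian regressors and a suitable $h$, the length is minimax optimal up to a logarithmic factor. Section 1 states the results, and Sections 2–4 prove them.

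*Key words and phrases:* functional principal component regression, heavy tails, heteroscedasticity, minimax length, Rademacher multipliers, self-normalized sums

## 1 Preliminaries

Yeon et al. (2025) developed a wild bootstrap (WB) for mean responses in functional linear regression models with heteroscedastic errors. Its justification passes through a central limit theorem (CLT) and uses more than two moments. We ask which errors the method can tolerate, and how the answer depends on the truncation level.

For a sample mean, the outlook is poor. With infinite variance, a few extreme errors dominate the sum, and random signs cannot imitate their skewness. Functional regression behaves differently. The weight of the $i$-th error is essentially the inner product of two long score vectors, belonging to the $i$-th curve and to the new curve. These weights act like independent normal variables, so they attach random signs to the errors before any resampling is done. Extreme errors too rare to appear in the sample still cause a bias. That bias lies in a single direction, however, while the noise occupies $h$ directions.

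Section 1.1 defines the interval, Section 1.2 lists the assumptions, and Section 1.3 states the results. Sections 1.4 and 1.5 compare them with earlier work and translate them into polynomial rates.

### 1.1 The wild bootstrap interval

Let $X$ take values in a separable Hilbert space, and let
$$Y=\mu(X)+\varepsilon,\qquad \mu(x)=\alpha+\langle\beta,x\rangle,\qquad \mathsf E[\varepsilon]=0,\quad \mathsf E[X\varepsilon]=0,\tag{1.1}$$
with $\mathsf P(\varepsilon\neq0)>0$. The usual condition $\mathsf E[\varepsilon|X]=0$ is not required. Without it, $\mu$ is the linear projection of $Y$. The data $\mathcal D_n=\{(X_i,Y_i)\}_{i=1}^n$ are iid, and the target is $\mu(X_0)$ for an independent copy $X_0$ of $X$.

Let $(\gamma_j,\phi_j)$ and $(\hat\gamma_j,\hat\phi_j)$ be the ordered eigenpairs of the covariance operator $\Gamma$ and of $\hat\Gamma=n^{-1}\sum_i(X_i-\bar X)^{\otimes2}$. Put $\hat\Gamma_h^{-1}=\sum_{j\le h}\hat\gamma_j^{-1}\hat\phi_j^{\otimes2}$ and $\hat\Pi_h=\sum_{j\le h}\hat\phi_j^{\otimes2}$, with population versions $\Gamma_h^{-1}$ and $\Pi_h$. The principal component estimator is
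$$\hat\mu_h(x)=\sum_{i=1}^n\ell_i(x)Y_i,\qquad n\ell_i(x)=1+\langle X_i-\bar X,\hat\Gamma_h^{-1}(x-\bar X)\rangle .$$
We abbreviate $\ell_i=\ell_i(X_0)$.

The WB uses three truncation levels $g,k,h$, which depend on $n$. With residuals $\hat\varepsilon_i=Y_i-\hat\mu_k(X_i)$, the $q$-th resample is
$$Y^*_{qi}=\hat\mu_g(X_i)+W_{qi}\hat\varepsilon_i,\qquad q=1,\dots,Q,$$
where the $W_{qi}$ are independent uniform signs. Write
$$T_0=\hat\mu_h(X_0)-\mu(X_0),\qquad T_q=\hat\mu^*_{q,h}(X_0)-\hat\mu_g(X_0).$$
The sandwich scaling is $\hat s=n\sum_i\ell_i^2\hat\varepsilon_i^2$. Its bootstrap version $\hat s_q^*$ uses the level-$k$ residuals $\hat\varepsilon^*_{qi}$ of the $q$-th resample.

Fix $1\le r\le Q$. The non-studentized half-width $\hat t$ is the $r$-th smallest of $|T_1|,\dots,|T_Q|$. The studentized half-width uses $|T_q|(\hat s/\hat s_q^*)^{1/2}$ instead. For $\rho>0$, set
$$CI(\rho)=[\hat\mu_h(X_0)-\rho\hat t,\ \hat\mu_h(X_0)+\rho\hat t\,].$$
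Then $CI(1)$ is the symmetrized WB interval with nominal level $\kappa=r/(Q+1)$. For example, $Q=999$ and $r=950$ give $\kappa=0.95$.

### 1.2 Technical assumptions

The regressor and the truncation levels satisfy the following conditions.

**(A1)** $X-\mathsf E[X]=R\sum_j\gamma_j^{1/2}\zeta_j\phi_j$, where $\{\phi_j\}$ is an orthonormal basis and all $\gamma_j>0$. The $\zeta_j$ are independent and uniformly sub-Gaussian, with mean zero and variance one. The variable $R>0$ is independent of them, $\mathsf E[R^2]=1$, and $\mathsf E[R^\nu]<\infty$ for some $\nu>4$.

**(A2)** $\sum_{l>j}\gamma_l=O(j\gamma_j)$, and $\limsup_j\gamma_{\lceil cj\rceil}/\gamma_j<1$ for every $c>1$.

**(A3)** $g\le k\le h$, $k\to\infty$, $h/\log n\to\infty$, and $hR_*^2=o_{\mathsf P}(n)$, where $R_*=\max_{i\le n}R_i$.

Define
$$e=R\varepsilon,\qquad D^2=\sum_{i=1}^ne_i^2,\qquad \sigma_n=h^{1/2}D/n .$$
The random quantity $\sigma_n$ will be the order of the estimation error. The bias condition is

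**(B)** $\gamma_h\sum_{j>h/2}\langle\beta,\phi_j\rangle^2=o_{\mathsf P}(\sigma_n^2)$.

The errors satisfy one of two conditions.

**(E1)** For some $p\in(1,2]$, $\mathsf E|\varepsilon|^p+\mathsf E|e|^p<\infty$ and $\liminf_n h/(n^{2/p-1}\log n)>0$.

**(E2)** There are $p>1$ and $C,t_0>0$ such that, for all $x\ge1$ and $t\ge t_0$,
$$\mathsf P(|e|>xt)\le Cx^{-p}\,\mathsf P(|e|>t),\qquad \mathsf P(|\varepsilon|>Ct)\le C\,\mathsf P(|e|>t).$$

Condition (A1) covers Gaussian processes and $t$ processes with more than four degrees of freedom. By the law of large numbers, $R$ and the $\zeta_j$ are functions of $X$. Condition (A2) involves no eigengaps and permits repeated eigenvalues. The last part of (A3) holds if $h=O(n^{1/2})$, and it reduces to $h=o(n)$ when $R$ is bounded. Since $n=O_{\mathsf P}(D^2)$, Condition (B) holds for every fixed $\beta$ once $n\gamma_h=O(h)$.

Conditions (E1) and (E2) involve only the marginal laws of $|\varepsilon|$ and $|e|$. They impose no symmetry and no model for the conditional law of $\varepsilon$ given $X$. By Potter's bounds, the first inequality in (E2) holds whenever $|e|$ has a regularly varying tail of index above one. The second is automatic when $R$ is bounded away from zero.

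### 1.3 Main results

**Theorem 1.** *Fix a model (1.1) satisfying (A1)–(A3) and (B). Let $\mathcal G$ be generated either by $X_0$ or by $\mathcal D_n$. Parts (a) and (b) hold with or without studentization.*

*(a) Under (E2), or under (E1) with $p=2$,*
$$\mathsf P(\mu(X_0)\in CI(1)\mid\mathcal G)\xrightarrow{\mathsf P}\kappa .$$

*(b) Under (E1), for every $\rho>1$,*
$$\mathsf P(\mu(X_0)\in CI(\rho)\mid\mathcal G)\ge\kappa-o_{\mathsf P}(1),\qquad \mathsf P(\mu(X_0)\in CI(1/\rho)\mid\mathcal G)\le\kappa+o_{\mathsf P}(1).$$

*(c) Suppose that (E2) holds and that $\mathsf P(|e|>t)$ is regularly varying with exponent $-p\in(-2,-1)$. Then $(n/\hat s)^{1/2}T_0$ converges to the limit law of self-normalized sums of symmetric $p$-stable variables. This law is not standard normal.*

In the setting of (c), normal critical values have incorrect limiting coverage at some levels. The same is true of the non-studentized WB with normal multipliers, whose bootstrap law is exactly $N(0,\hat s/n)$. Rademacher multipliers remain exact without estimating the tail index or the skewness.

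The next theorem shows that the rate in (E1) is sharp, including its logarithm.

**Theorem 2.** *Let $X$ be Gaussian, let (A1)–(A3) hold, and let $\mu\equiv0$, $p\in(1,2)$ and $\rho>1$. For the non-studentized interval, the following are equivalent:*

*(i) $\liminf_n\mathsf P(\mu(X_0)\in CI(\rho))\ge\kappa$ for every error law with $\mathsf E[\varepsilon|X]=0$ and $0<\mathsf E|\varepsilon|^p<\infty$;*

*(ii) $\liminf_n h/(n^{2/p-1}\log n)>0$.*

*If (ii) fails, the limit inferior in (i) is zero for some such law.*

Least squares is inefficient under heavy tails. The dimension effect behind Theorem 1 also allows the responses to be clipped without bias correction. Let $m=\lfloor h/\log^2n\rfloor$, and let $\hat\tau$ be the smallest of $1,2,4,\dots$ that is exceeded by at most $m$ of the $|Y_i|$. Let $CI^{\mathrm w}$ be the interval $CI(1)$ computed from the responses $\psi_{\hat\tau}(Y_i)$, where $\psi_\tau(y)=\max\{-\tau,\min(y,\tau)\}$.

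Fix a law of $X$ satisfying (A1), with $R$ bounded away from zero and infinity. Assume that $j^a\gamma_j$ has a finite positive limit for some $a>1$. For $p\in(1,2)$, $s\ge a/2$ and $L\ge8$, let $\mathcal P$ consist of all models (1.1) with this regressor such that
$$|\mathsf E[Y]|\le L,\qquad \sum_jj^{2s-a}\langle\beta,\phi_j\rangle^2\le L,\qquad L^{-1}t^{-p}\le\mathsf P(|\varepsilon|>t)\le Lt^{-p}\quad(t\ge1).$$
Put $r_n=n^{-s(p-1)/(ps+p-1)}$.

**Theorem 3.** *(a) Let $h\asymp n^{(p-1)/(ps+p-1)}$, $g\le k\le h$ and $k\to\infty$. With or without studentization,*
$$\sup_{\mathcal P}|\mathsf P(\mu(X_0)\in CI^{\mathrm w})-\kappa|\to0,$$
*and the length of $CI^{\mathrm w}$ is $O_{\mathsf P}(r_n(\log n)^{2/p-1})$ uniformly over $\mathcal P$.*

*(b) Let $X$ be Gaussian. There is $c>0$ such that every sequence of intervals $I_n$ based on $(\mathcal D_n,X_0)$, possibly randomized, with $\liminf_n\inf_{\mathcal P}\mathsf P(\mu(X_0)\in I_n)\ge\kappa$ satisfies*
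$$\liminf_n\sup_{\mathcal P}\mathsf P(\operatorname{length}(I_n)\ge cr_n)\ge\kappa/2 .$$

Given $h$, the clipping level is determined by the data. The rate-optimal $h$ depends on $p$ and $s$, and we do not treat its data-driven selection.

### 1.4 Technical differences from earlier bootstrap results

The CLT of Cardot et al. (2007) and the bootstrap results of González-Manteiga and Martínez-Calvo (2011) and Yeon et al. (2023, 2024, 2025) assume at least finite variance. So does the WB theory of Mammen (1993) for linear models of growing dimension. These arguments rest on a normal approximation, which Theorem 1(c) rules out here. We show instead that the statistic and its replicates are asymptotically exchangeable.

Athreya (1987) proved that the ordinary bootstrap of a mean fails under infinite variance. The closest positive result is that of Cavaliere et al. (2013), who justify the WB for the mean of symmetric heavy-tailed observations. Symmetry also underlies the exactness result of Davidson and Flachaire (2008). For asymmetric observations in a stable domain of attraction, the available remedies include subsampling (Romano and Wolf, 1999) and a parametric stable bootstrap (Cornea-Madeira and Davidson, 2015). Theorem 1(a) needs neither symmetry nor a domain of attraction.

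Sun et al. (2020) obtained the estimation rate $(d/n)^{1-1/p}$ for adaptive Huber regression in dimension $d$, and Peng et al. (2024) derived estimation bounds for its functional version. The rate $r_n$ comes from balancing that order against the truncation bias. Theorem 3 adds uniformly exact coverage at nearly this length.

Several ideas in the proofs are classical:

- near orthogonality of high-dimensional observations (Hall et al., 2005);
- approximate normality of random projections (Diaconis and Freedman, 1984);
- asymptotic analysis of randomization tests (Hoeffding, 1952; Canay et al., 2017);
- counterexamples built from unobserved rare values (Bahadur and Savage, 1956).

Hucker and Wahl (2022) give prediction error bounds for principal component regression by related perturbation methods. The main new step is Lemma 3(b), which shows that near orthogonality survives weighting by heavy-tailed errors that may depend on the scores in any way.

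The gain in the error assumptions has a price. Condition (A1) is stronger than the fourth-moment condition on the scores used by Yeon et al. (2025), so Theorem 1 does not contain their theorem. Our results also concern a random $X_0$, rather than each fixed curve.

### 1.5 Truncation interpretation

Suppose that $\gamma_j=j^{-a}$, that $|\langle\beta,\phi_j\rangle|\le Cj^{-b}$ with $a>1$ and $b>1/2$, and that $R$ is bounded. Under (E2), Theorem 1(a) applies throughout
$$n^{1/(a+2b)}\ll h\ll n .$$
In this notation, the polynomial conditions of Yeon et al. (2025) require $h\asymp n^{1/v}$ with $\max\{7,2a+3\}<v<a+2b$.

If $\mathsf P(|e|>t)\asymp t^{-p}$ with $p<2$, the least-squares interval has length of order $h^{1/2}n^{1/p-1}$. It therefore shrinks only when $h=o(n^{2-2/p})$. In the setting of Theorem 3, Winsorizing replaces the factor $h^{1/2}$ by $h^{1-1/p}$, up to logarithms.

## 2 Technical details for the Rademacher wild bootstrap

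By translation, we may take $\mathsf E[X]=0$. Because $g\le h$, we have the exact decompositions
$$T_0=\sum_i\ell_i\varepsilon_i-\langle(I-\hat\Pi_h)\beta,X_0-\bar X\rangle,\qquad T_q=\sum_iW_{qi}\ell_i\hat\varepsilon_i .\tag{2.1}$$
Put $\lambda=\gamma_h$ and $\Gamma_\lambda=\Gamma+\lambda I$, and define
$$G_i=\sum_j\Big(\frac{\gamma_j}{\gamma_j+\lambda}\Big)^{1/2}\zeta_{ij}\phi_j,\qquad \bar x=\Gamma_\lambda^{-1/2}\bar X,\qquad z_i=(\zeta_{i1},\dots,\zeta_{ih}),$$
$$\hat M=\Gamma_\lambda^{1/2}\hat\Gamma_h^{-1}\Gamma_\lambda^{1/2},\qquad M=\Gamma_\lambda^{1/2}\Gamma_h^{-1}\Gamma_\lambda^{1/2}.$$
By (A2), the covariance $\Sigma_G$ of $G_i$ has norm at most one and trace at most $Ch$. Also,
$$n\ell_i=1+\langle\hat M(R_iG_i-\bar x),R_0G_0-\bar x\rangle,\qquad \langle MG_i,G_0\rangle=\langle z_i,z_0\rangle.\tag{2.2}$$
We will approximate the summands in (2.1) by
$$y_i=n^{-1}R_0\langle z_i,z_0\rangle e_i .$$
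Let $\mathsf E_0$ denote expectation over $X_0$ alone, so that $\mathsf E_0\langle x,R_0G_0\rangle^2\le\|x\|^2$. Unmarked norms of operators are operator norms, and the constants $C,c$ do not depend on $n$.

For later use, we work with triangular arrays. The law of $X$ is fixed, while $\mu$ and the joint law of $(X,\varepsilon)$ may vary with $n$, with $\|\beta\|=O(1)$. The centering conditions in (1.1) are replaced by (T1) and (T2) below. Write $\omega_i=e_i^2/D^2$, with ordered values $\omega_{[1]}\ge\omega_{[2]}\ge\cdots$.

**(T1)** For every $\delta\in(0,1)$ there are $b_n>0$ such that, with $v_n=\mathsf E\min(e^2,b_n^2)$, we have $b_n^2\le\delta nv_n$ for large $n$, $n\mathsf P(|e|>b_n)=O(1)$, and
$$n\sum_j\big(\mathsf E[\zeta_je\,\mathbb I(|e|\le b_n)]\big)^2=o(hv_n).$$

**(T2)** $n=O_{\mathsf P}(D^2)$ and $(\sum_i\varepsilon_i)^2+\sum_i\varepsilon_i^2=o_{\mathsf P}(hD^2)$.

**(T3)** Either $\omega_{[1]}=o_{\mathsf P}(1)$, or $\omega_{[1]}=O_{\mathsf P}(\omega_{[J]})$ for every fixed $J$.

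Lemmas 1, 2, 3(a) and 4 use only (A1)–(A3). The propositions also assume (B), (T1) and (T2). Condition (T3) is used only where stated.

### 2.1 Perturbation theory

Let $\Delta=\Gamma_\lambda^{-1/2}(\hat\Gamma-\Gamma)\Gamma_\lambda^{-1/2}$ and $\eta=\|\Delta\|$.

**Lemma 1.** *We have $\|\bar x\|^2=O_{\mathsf P}(h/n)$ and $\eta=O_{\mathsf P}(\sqrt{h/n}+hR_*^2/n)$. Both are $o_{\mathsf P}(1)$.*

*Proof.* The first bound follows from $\mathsf E\|\bar x\|^2=\operatorname{tr}(\Sigma_G)/n$. Next,
$$\Delta=n^{-1}\sum_iR_i^2(G_i^{\otimes2}-\Sigma_G)+\Big(n^{-1}\sum_iR_i^2-1\Big)\Sigma_G-\bar x^{\otimes2}.$$
The middle term is $O_{\mathsf P}(n^{-1/2})$.

For the first term we use Koltchinskii and Lounici (2017, Theorem 9). If $N$ iid centered vectors have covariance $\Sigma$, and their linear functionals have sub-Gaussian norm at most a constant times their standard deviation, then their sample covariance has expected error at most $C\{(\|\Sigma\|\operatorname{tr}\Sigma/N)^{1/2}+\operatorname{tr}\Sigma/N\}$.

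Write $R_i^2=\int_0^\infty\mathbb I(R_i^2>t)\,dt$ and $N(t)=\#\{i:R_i^2>t\}$. Given the $R_i$, the first term has expected norm at most
$$Cn^{-1}\Big(h^{1/2}\int_0^\infty N(t)^{1/2}dt+hR_*^2\Big).$$
The integral has expectation at most $n^{1/2}\int_0^\infty\mathsf P(R^2>t)^{1/2}dt\le Cn^{1/2}$. Finally, (A3) implies $h=o(n)$. □

We have
$$(1-\eta)\Gamma_\lambda\preceq\hat\Gamma+\lambda I\preceq(1+\eta)\Gamma_\lambda,\qquad|\hat\gamma_h-\lambda|\le2\eta\lambda,\tag{2.3}$$
where the second bound follows from the first by the min–max principle. Let $P_\delta$ project onto the span of $\{\phi_j:|j-h|\le\delta h\}$.

**Lemma 2.** *For an absolute constant $C$, $\mathsf P(\|\hat M\|+\|M\|\le C)\to1$. For each $\delta\in(0,1)$, $\|(\hat M-M)(I-P_\delta)\|=o_{\mathsf P}(1)$.*

*Proof.* Work on the event $\eta\le1/4$. Put $K=\lambda\Gamma_\lambda^{-1}$ and $\hat K=\lambda(\hat\Gamma+\lambda I)^{-1}$. Both have spectrum in $[0,1]$. Since $\hat K=K^{1/2}(I+\Delta)^{-1}K^{1/2}$, we have $\|\hat K-K\|\le2\eta$. By (2.3), the spectrum of $\hat K$ is at most $1/2+\eta$ on the range of $\hat\Pi_h$, and at least $1/2-\eta$ on its orthogonal complement.

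Let $\hat F$ act as $(I-\hat K)^{-1}$ on that range and as $-\hat K^{-1}$ on the complement, so that $\|\hat F\|\le3$. Define $F$ likewise from $K$ and $\Pi_h$. Checking on eigenvectors gives
$$\hat\Gamma_h^{-1}=(\hat\Gamma+\lambda I)^{-1}+\lambda(\hat\Gamma+\lambda I)^{-1}\hat F(\hat\Gamma+\lambda I)^{-1}.$$
Consequently,
$$\hat M=(I+\Delta)^{-1}+(I+\Delta)^{-1}K^{1/2}\hat FK^{1/2}(I+\Delta)^{-1},\qquad M=I+K^{1/2}FK^{1/2}.$$
This proves the first claim. Since $K$ commutes with $P_\delta$, it remains to show that $\|(\hat F-F)(I-P_\delta)\|=o_{\mathsf P}(1)$.

By (A2), there is $d>0$ such that, for large $n$, the spectrum of $K$ on the range of $I-P_\delta$ avoids $(1/2-2d,1/2+2d)$. Choose a continuous $\chi$ that equals one outside this interval and zero on $[1/2-d,1/2+d]$. Define the continuous function $f(x)=\chi(x)/(1-x)$ for $x\le1/2$ and $f(x)=-\chi(x)/x$ for $x>1/2$. When $\eta\le d$, we have $\hat F\chi(\hat K)=f(\hat K)$ and $F\chi(K)=f(K)$. Hence
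$$(\hat F-F)\chi(K)=\hat F\{\chi(K)-\chi(\hat K)\}+f(\hat K)-f(K).$$
Uniform polynomial approximation of $\chi$ and $f$ shows that the right side is $o_{\mathsf P}(1)$. The identity $\chi(K)(I-P_\delta)=I-P_\delta$ completes the proof. □

### 2.2 Near orthogonality of the weighted scores

Let $A=A_n$ be nonrandom positive semidefinite operators on $\ell^2$ with $\|A\|\le1$ and $\operatorname{tr}A\le Ch$. Put $w_i=A^{1/2}(\zeta_{ij})_{j\ge1}$, defined as a mean-square limit.

**Lemma 3.** *(a) We have*
$$\max_i\big|\|w_i\|^2-\operatorname{tr}A\big|+\max_{i\ne l}|\langle w_i,w_l\rangle|=O_{\mathsf P}(\sqrt{h\log n}).$$
*(b) Assume (T1). Let $V_i$ be iid and independent of the data, with $|V_i|\le2$. Then, uniformly in $A$,*
$$\Big\|\sum_iV_ie_iw_i\Big\|^2=\operatorname{tr}(A)\sum_iV_i^2e_i^2+o_{\mathsf P}(hD^2).$$

Uniformity here refers to the probabilities, and is equivalent to validity along every nonrandom sequence $A_n$.

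*Proof.* (a) The Hanson–Wright inequality (Rudelson and Vershynin, 2013), extended by finite-dimensional approximation, gives
$$\mathsf P\big(\big|\|w_1\|^2-\operatorname{tr}A\big|>t\big)\le2\exp\{-c\min(t^2/h,t)\}.$$
Given $w_l$, the variable $\langle w_i,w_l\rangle$ has sub-Gaussian norm at most $C\|w_l\|$. Union bounds and $\log n=o(h)$ prove (a).

(b) Fix $\delta$, and write $b=b_n$ and $v=v_n$. Define $\mathcal L=\{i:|e_i|>b\}$ and
$$\theta=\mathsf E[V_1e_1w_1\mathbb I(1\notin\mathcal L)],\qquad \xi_i=V_ie_iw_i-\theta,\qquad \xi_i'=V_ie_iw_i\mathbb I(i\notin\mathcal L)-\theta .$$
By (T1), $|\mathcal L|=O_{\mathsf P}(1)$ and $\|n\theta\|^2=o(hnv)$. The $\xi_i'$ are iid and centered, with covariance $\Sigma\preceq4\mathsf E[\min(e_1^2,b^2)w_1^{\otimes2}]$.

For large $C$ and $n$, and every unit vector $x$, the tail bounds above give
$$\mathsf E[\langle x,w_1\rangle^2\mathbb I(\langle x,w_1\rangle^2>C\log n)]\le1/n,\qquad \mathsf E[\|w_1\|^2\mathbb I(\|w_1\|^2>Ch)]\le1/n .$$
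Splitting expectations at these levels and using $b^2/n\le v$, we obtain
$$\|\Sigma\|\le Cv\log n,\qquad\operatorname{tr}\Sigma\le Cvh,\qquad\mathsf E[\|w_1\|^2\mathbb I(1\in\mathcal L)]\le Ch/n.\tag{2.4}$$
No independence between $e_1$ and $w_1$ has been used.

Now decompose
$$\sum_{i\ne l}\langle\xi_i,\xi_l\rangle=\sum_{i\ne l}\langle\xi_i',\xi_l'\rangle+2\sum_{l\in\mathcal L}V_le_l\Big\langle w_l,\sum_{i\ne l}\xi_i'\Big\rangle+\sum_{\substack{i,l\in\mathcal L\\ i\ne l}}V_iV_le_ie_l\langle w_i,w_l\rangle .$$
The first term has second moment at most $2n^2\|\Sigma\|\operatorname{tr}\Sigma$, so it is $O_{\mathsf P}(nv\sqrt{h\log n})$. For the second, independence across observations and (2.4) give
$$\mathsf E\sum_{l\in\mathcal L}\Big\langle w_l,\sum_{i\ne l}\xi_i'\Big\rangle^2\le n^2\|\Sigma\|\,\mathsf E[\|w_1\|^2\mathbb I(1\in\mathcal L)]\le Cnvh\log n .$$
By Cauchy–Schwarz, the second term is $O_{\mathsf P}(D\sqrt{nvh\log n})$. By (a), the third is $O_{\mathsf P}(|\mathcal L|D^2\sqrt{h\log n})$. With $\Lambda^2=h(D^2+nv)$, it follows that
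$$\Big\|\sum_i\xi_i\Big\|^2=\sum_i\|\xi_i\|^2+o_{\mathsf P}(\Lambda^2).$$

Removing the centering $\theta$ changes $\|\sum_i\xi_i\|$ and $(\sum_i\|\xi_i\|^2)^{1/2}$ by at most $n\|\theta\|=o(\Lambda)$. By (a),
$$\sum_iV_i^2e_i^2\|w_i\|^2=\operatorname{tr}(A)\sum_iV_i^2e_i^2+o_{\mathsf P}(hD^2)=O_{\mathsf P}(\Lambda^2).$$
Thus (b) holds with remainder $o_{\mathsf P}(\Lambda^2)$.

Finally, $\sum_i\min(e_i^2,b^2)$ has mean $nv$ and variance at most $b^2nv\le\delta(nv)^2$. Hence $\mathsf P(nv>2D^2)\le4\delta$. Since $\delta$ is arbitrary, (b) follows. □

Put $S=\sum_ie_iG_i$. Applying Lemma 3 with diagonal $A$ gives $\max_i\|G_i\|^2=O_{\mathsf P}(h)$ and $\max_i\|P_\delta G_i\|^2\le\{2\delta+o_{\mathsf P}(1)\}h$. Under (T1), the same bounds hold for $S/D$. Combining them with Lemma 2 and letting $\delta\downarrow0$ yields
$$\max_i\|G_i\|^2=O_{\mathsf P}(h),\qquad\max_i\|(\hat M-M)G_i\|^2=o_{\mathsf P}(h),\tag{2.5}$$
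and, under (T1),
$$\|S\|=O_{\mathsf P}(n\sigma_n),\qquad\|(\hat M-M)S\|=o_{\mathsf P}(n\sigma_n).\tag{2.6}$$

### 2.3 Bias term

**Proposition 1.** $T_0=\sum_iy_i+o_{\mathsf P}(\sigma_n)$.

*Proof.* By (2.2),
$$n\sum_i\ell_i\varepsilon_i=n\bar\varepsilon+\langle\hat M(S-n\bar\varepsilon\bar x),R_0G_0-\bar x\rangle.\tag{2.7}$$
Condition (T2) gives $n\bar\varepsilon=o_{\mathsf P}(n\sigma_n)$. By Lemmas 1–2 and (2.6), the right side equals $\langle MS,R_0G_0\rangle+o_{\mathsf P}(n\sigma_n)$. Its leading term is $n\sum_iy_i$.

It remains to bound the truncation bias in (2.1), for which we use the argument of Davis and Kahan (1970). Put $P=I-\hat\Pi_h$ and $\Pi=\Pi_{\lfloor h/2\rfloor}$. By (A2), $\|K\Pi\|\le1/2-d$ for some $d>0$ and all large $n$. When $\eta\le1/4$,
$$(1/2-\eta)\|P\Pi\|\le\|P\hat K\Pi\|\le2\eta+(1/2-d)\|P\Pi\| .$$
Thus $\|P\Pi\|=O_{\mathsf P}(\eta)$. By (2.3),
$$\|\Gamma_\lambda^{1/2}P\beta\|^2=O_{\mathsf P}(\lambda)\|P\beta\|^2=O_{\mathsf P}\Big(\lambda\eta^2+\lambda\sum_{j>h/2}\langle\beta,\phi_j\rangle^2\Big).$$
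Since $h\lambda\le\operatorname{tr}\Gamma$ and $R_*^4=o_{\mathsf P}(n)$, Lemma 1 gives $\lambda\eta^2=o_{\mathsf P}(h/n)$. This is $o_{\mathsf P}(\sigma_n^2)$ by (T2), and (B) handles the other term. Therefore
$$\langle P\beta,X_0-\bar X\rangle=\langle\Gamma_\lambda^{1/2}P\beta,R_0G_0-\bar x\rangle=o_{\mathsf P}(\sigma_n).\qquad\square$$

### 2.4 WB scaling term

Let $H_j$ be the $n\times n$ orthogonal projection onto the constant vector and the first $j$ sample score vectors. Put $d_i=1+hR_i^2$. By (A3), $\max_id_i=o_{\mathsf P}(n)$.

**Lemma 4.** *With stochastic orders that do not depend on $i$,*
$$\mathsf E_0(n\ell_i-R_iR_0\langle z_i,z_0\rangle)^2\le O_{\mathsf P}(1)+o_{\mathsf P}(h)R_i^2,\qquad \mathsf E_0(n\ell_i)^2+n(H_h)_{ii}\le O_{\mathsf P}(1)d_i .$$

*Proof.* By (2.2), the difference in the first bound equals
$$1+R_i\langle(\hat M-M)G_i,R_0G_0\rangle-R_i\langle\hat MG_i,\bar x\rangle-\langle\hat M\bar x,R_0G_0-\bar x\rangle .$$
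Also, $n(H_h)_{ii}=1+\langle\hat M(R_iG_i-\bar x),R_iG_i-\bar x\rangle$. Apply Lemmas 1–2 and (2.5) to these expressions and to (2.2). □

The next result does not require consistency of the slope estimator.

**Proposition 2.** *For each $q=1,\dots,Q$, we have $T_q=\sum_iW_{qi}y_i+o_{\mathsf P}(\sigma_n)$. Moreover, both $\hat s/n$ and $\hat s_q^*/n$ equal $\sum_iy_i^2+o_{\mathsf P}(\sigma_n^2)$.*

*Proof.* Write $\boldsymbol\varepsilon=(\varepsilon_i)_{i\le n}$. Then $\hat\varepsilon_i-\varepsilon_i=f_i-(H_k\boldsymbol\varepsilon)_i$, where $f_i=\langle(I-\hat\Pi_k)\beta,X_i-\bar X\rangle$. By (T2) and (2.6),
$$\|H_k\boldsymbol\varepsilon\|^2\le\|H_h\boldsymbol\varepsilon\|^2\le n\bar\varepsilon^2+n^{-1}\|\hat M\|\|S-n\bar\varepsilon\bar x\|^2=O_{\mathsf P}(hD^2/n).$$
Hence $\sum_id_i(H_k\boldsymbol\varepsilon)_i^2=o_{\mathsf P}(hD^2)$.

Next, $\sum_if_i^2\le n\hat\gamma_{k+1}\|\beta\|^2=o_{\mathsf P}(n)$, because $\hat\gamma_{k+1}\le\operatorname{tr}(\hat\Gamma)/k$. For any $t>0$,
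$$\sum_iR_i^2f_i^2\le t^2\sum_if_i^2+\|\beta\|^2\sum_iR_i^2\|X_i-\bar X\|^2\mathbb I(R_i>t).$$
Since $\mathsf E[R^2\|X\|^2]<\infty$, letting $n\to\infty$ and then $t\to\infty$ shows that the left side is $o_{\mathsf P}(n)$. With (T2), we conclude that
$$\sum_id_i(\hat\varepsilon_i-\varepsilon_i)^2=o_{\mathsf P}(hD^2),\qquad\sum_id_i\hat\varepsilon_i^2=O_{\mathsf P}(hD^2).\tag{2.8}$$
Lemma 4, (T2) and (2.8) now give
$$\sum_i(\ell_i\hat\varepsilon_i-y_i)^2=o_{\mathsf P}(\sigma_n^2).\tag{2.9}$$
The left side is the second moment of $T_q-\sum_iW_{qi}y_i$ over the signs. Also, $\sum_iy_i^2=O_{\mathsf P}(\sigma_n^2)$ by Lemma 3(a). This proves the claims for $T_q$ and $\hat s$.

Because $g\le k$, the vector $(W_{qi}\hat\varepsilon_i-\hat\varepsilon_{qi}^*)_i$ equals $H_k(W_{qi}\hat\varepsilon_i)_i$. Its expected squared norm over the signs is at most $\sum_i(H_h)_{ii}\hat\varepsilon_i^2=O_{\mathsf P}(hD^2/n)$. Lemma 4 and $\max_id_i=o_{\mathsf P}(n)$ then give $\sum_i\ell_i^2(\hat\varepsilon^*_{qi}-W_{qi}\hat\varepsilon_i)^2=o_{\mathsf P}(\sigma_n^2)$. Together with (2.9), this proves the claim for $\hat s_q^*$. □

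### 2.5 Weak approximation of the WB variance term

Set $W_{0i}=1$. For $q=0,\dots,Q$, define
$$u_q=\frac{\sum_iW_{qi}e_iz_i}{h^{1/2}D},\qquad U_q=\langle u_q,z_0\rangle=\frac{\sum_iW_{qi}y_i}{R_0\sigma_n},\qquad N_q=\sum_iW_{qi}\frac{e_i}{D}Z_i,$$
where the $Z_i$ are iid standard normal and independent of everything else. Write $\mathbf U=(U_q)_{q=0}^Q$ and $\mathbf N=(N_q)_{q=0}^Q$.

Given the data, each $N_q$ is standard normal and $\mathbf N$ is exchangeable. To see the latter, multiply each $Z_i$ by a fresh uniform sign. This preserves the law of $\mathbf N$ and turns $(W_{qi})_{q=0}^Q$ into iid uniform signs.

**Proposition 3.** *For either choice of $\mathcal G$ and every bounded continuous $f$,*
$$\mathsf E[f(\mathbf U)\mid\mathcal G]=\mathsf E[f(\mathbf N)\mid\mathcal G]+o_{\mathsf P}(1).$$

*Proof.* Let primes denote quantities built from an independent copy of the data and signs, but from the same $X_0$. We apply Lemma 3(b) in three ways.

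First, let $A$ project onto the first $h$ coordinates, and take $V_i=W_{qi}\pm W_{li}$. Polarization gives
$$\langle u_q,u_l\rangle=\sum_i\omega_iW_{qi}W_{li}+o_{\mathsf P}(1).\tag{2.10}$$
The sum is the covariance of $N_q$ and $N_l$ given the data and signs.

Second, split these coordinates into $J$ nearly equal blocks, and let $A$ project onto each block in turn. This gives $\max_ju_{qj}^2\le1/J+o_{\mathsf P}(1)$. As $J$ is arbitrary, $\max_j|u_{qj}|=o_{\mathsf P}(1)$.

Third, condition on the primed data and signs, and let $A$ project onto the direction of $u_l'$. Uniformity in $A$ gives $\langle u_q,u_l'\rangle=o_{\mathsf P}(1)$.

Given both samples and all signs, $(\mathbf U,\mathbf U')$ is a sum of $h$ independent centered vectors, one for each $\zeta_{0j}$. Their third absolute moments sum to at most $C\sum_{q,j}(|u_{qj}|^3+|u'_{qj}|^3)=o_{\mathsf P}(1)$. Their total covariance differs by $o_{\mathsf P}(1)$ from the block diagonal matrix with blocks given by the sums in (2.10). The entries of this matrix are bounded by one. Lyapunov's theorem and a subsequence argument therefore yield
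$$\mathsf E[f(\mathbf U)|\mathcal D_n]=\mathsf E[f(\mathbf N)|\mathcal D_n]+o_{\mathsf P}(1),\qquad \mathsf E[f(\mathbf U)f(\mathbf U')]=\{\mathsf Ef(\mathbf N)\}^2+o(1).$$

The first relation is the claim for $\mathcal D_n$. It also shows that $\mathsf E[f(\mathbf U)|X_0]$ has mean $\mathsf Ef(\mathbf N)+o(1)$. Since $\mathbf U$ and $\mathbf U'$ are iid given $X_0$, the second relation shows that its variance tends to zero. As $\mathbf N$ is independent of $X_0$, the proof is complete. □

### 2.6 WB validity

**Proposition 4.** *The conclusions of Theorem 1(b) hold, and $\hat t=O_{\mathsf P}(\sigma_n)$. Under (T3), the conclusion of Theorem 1(a) also holds.*

*Proof.* Propositions 1–2 give $T_q/(R_0\sigma_n)=U_q+o_{\mathsf P}(1)$ for $q=0,\dots,Q$. The variable $U_1$ is asymptotically standard normal, while $(\sum_iW_{1i}y_i)^2=O_{\mathsf P}(\sum_iy_i^2)$. Hence $\sigma_n^2=O_{\mathsf P}(\sum_iy_i^2)$, and Proposition 2 gives $\hat s_q^*/\hat s\to1$ in probability. The studentized replicates thus have the same expansion, and $\hat t=O_{\mathsf P}(\sigma_n)$ in both cases.

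Let $\Psi(t_0,\dots,t_Q)$ be $|t_0|$ divided by the $r$-th smallest of $|t_1|,\dots,|t_Q|$. Coverage by $CI(\rho)$ means that $\Psi\le\rho$ at the vector formed by $T_0$ and its replicates. The map $\Psi$ is scale invariant, and it is continuous where no coordinate vanishes. Since every $N_q$ is standard normal, Proposition 3 extends to bounded Lipschitz functions of $\Psi$. For each $\delta>0$, therefore,
$$\mathsf P(\Psi(\mathbf N)\le\rho-\delta|\mathcal G)-o_{\mathsf P}(1)\le\mathsf P(\mu(X_0)\in CI(\rho)|\mathcal G)\le\mathsf P(\Psi(\mathbf N)\le\rho+\delta|\mathcal G)+o_{\mathsf P}(1).$$
Exchangeability gives
$$\mathsf P(\Psi(\mathbf N)<1|\mathcal G)\le\kappa\le\mathsf P(\Psi(\mathbf N)\le1|\mathcal G).$$
These two displays prove the first assertion.

For exact coverage, it suffices to show that
$$\lim_{\delta\downarrow0}\limsup_n\mathsf P(|\Psi(\mathbf N)-1|\le\delta)=0.\tag{2.11}$$
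For $q\ge1$, we have $\big||N_0|-|N_q|\big|=\min_\pm|N_0\pm N_q|$. Given the data and signs, $N_0\pm N_q$ is normal with variance $4\Omega_\pm$, where $\Omega_\pm=\sum_i\omega_i\mathbb I(W_{qi}=\pm1)$. Thus (2.11) follows once $1/\Omega_\pm=O_{\mathsf P}(1)$.

If $\omega_{[1]}\le\delta$, Chebyshev's inequality gives $\mathsf P(\Omega_\pm<1/4|\mathcal D_n)\le4\delta$. If $\omega_{[1]}>\delta$, then $\Omega_\pm\ge\omega_{[J]}\ge\delta\omega_{[J]}/\omega_{[1]}$, except with conditional probability $2^{-J}$. Taking $\delta$ small and $J$ large, either alternative in (T3) gives the required bound. □

One more inequality is needed to verify (T1). Let $p_0\in(1,2]$, let $V$ be a random variable, and let $\mathcal A$ be an event with $\mathsf P(\mathcal A)\le\pi$, where $\pi\ge1/n$. Then
$$\sum_j(\mathsf E[\zeta_jV\mathbb I_{\mathcal A}])^2\le C\big(\mathsf E[|V|^{p_0}\mathbb I_{\mathcal A}]\big)^{2/p_0}\pi^{2-2/p_0}\log n.\tag{2.12}$$
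Indeed, let $p_1$ be conjugate to $p_0$, and let $x$ be a finitely supported unit vector. Splitting at $(C\log n)^{1/2}$ gives $\mathsf E[|\sum_jx_j\zeta_j|^{p_1}\mathbb I_{\mathcal A}]\le(C\log n)^{p_1/2}\pi+1/n$. Hölder's inequality and a supremum over $x$ give (2.12).

*Proof of Theorem 1.* Given $\delta$, choose a quantile $b_n$ with
$$\mathsf P(|e|>b_n)\le(\delta n)^{-1}\le\mathsf P(|e|\ge b_n).$$
Then $b_n^2\le\delta nv_n$ and $\liminf v_n>0$. Since $\mathsf E[\zeta_je]=0$ by (1.1), inequality (2.12) bounds the last expression in (T1) by
$$Cn^{2/p_0-1}(\log n)\big(\mathsf E[|e|^{p_0}\mathbb I(|e|>b_n)]\big)^{2/p_0}.\tag{2.13}$$
Also, $D^2/n\to\mathsf E[e^2]\in(0,\infty]$, so $n=O_{\mathsf P}(D^2)$.

*Condition (E1).* Take $p_0=p$. The expectation in (2.13) tends to zero, so (T1) holds. The Marcinkiewicz–Zygmund inequality gives $\sum_i\varepsilon_i=O_{\mathsf P}(n^{1/p})$. Moreover, $\sum_i\varepsilon_i^2\le(\sum_i|\varepsilon_i|^p)^{2/p}=O_{\mathsf P}(n^{2/p})$. Since $n^{2/p}=o(hn)$, (T2) holds. If $p=2$, then $\omega_{[1]}=o_{\mathsf P}(1)$, which is (T3).

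*Condition (E2).* If $\mathsf E[e^2]<\infty$, then (E1) holds with $p=2$. Otherwise $b_n\to\infty$. For $1<p_0<\min(p,2)$, integrating the tail bound gives $\mathsf E[|e|^{p_0}\mathbb I(|e|>b_n)]\le Cb_n^{p_0}/n$. Thus (2.13) is at most $Cb_n^2(\log n)/n\le Cv_n\log n=o(hv_n)$, proving (T1).

The two inequalities in (E2) also give, for a suitable constant $C_1$,
$$\mathsf E[\varepsilon^2\mathbb I(|\varepsilon|\le C_1b_n)]\le Cv_n,\qquad\mathsf E[|\varepsilon|\mathbb I(|\varepsilon|>C_1b_n)]\le Cb_n/n .$$
Splitting each error at $C_1b_n$ and using $\mathsf E[\varepsilon]=0$, we get
$$\mathsf E\Big|\sum_i\varepsilon_i\Big|+\mathsf E\Big(\sum_i\varepsilon_i^2\Big)^{1/2}\le C\{(nv_n)^{1/2}+b_n\}\le C(nv_n)^{1/2}.$$
As in Lemma 3, $\mathsf P(nv_n>2D^2)\le4\delta$. Since $h\to\infty$ and $\delta$ is arbitrary, (T2) follows.

For (T3), note that $\mathsf P(\max_i|e_i|>xb_n)\le C\delta^{-1}x^{-p}$. The number of $|e_i|\ge b_n$ is binomial with mean at least $1/\delta$. For small $\delta$, it is at least $J$ with probability close to one. Hence $\omega_{[1]}=O_{\mathsf P}(\omega_{[J]})$.

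Proposition 4 now proves (a) and (b).

*Part (c).* For real $c_i$, not all zero, the ratio $Q^{-1}\sum_{q=1}^Q(\sum_iW_{qi}c_i)^2/\sum_ic_i^2$ has mean one and variance at most $2/Q$. Apply this with $c_i=y_i$ and with $c_i=e_iZ_i$. Up to $o_{\mathsf P}(1)$ terms and factors $1+O_{\mathsf P}(Q^{-1/2})$ that are uniform in $n$, the variables
$$(n/\hat s)^{1/2}T_0\qquad\text{and}\qquad\frac{\sum_ie_iZ_i}{(\sum_ie_i^2Z_i^2)^{1/2}}\tag{2.14}$$
equal $U_0/(Q^{-1}\sum_{q\ge1}U_q^2)^{1/2}$ and $N_0/(Q^{-1}\sum_{q\ge1}N_q^2)^{1/2}$, respectively. For fixed $Q$, these ratios are tight and have the same subsequential limits by Proposition 3. Letting $Q\to\infty$ shows the same for the two variables in (2.14).

The products $e_iZ_i$ are iid and symmetric. By Breiman (1965), $\mathsf P(|eZ|>t)\sim\mathsf E|Z|^p\,\mathsf P(|e|>t)$, so they lie in the domain of attraction of the symmetric $p$-stable law. Self-normalized sums of such variables converge to a law depending only on $p$ (Logan et al., 1973). A standard normal limit would require the normal domain of attraction (Giné et al., 1997). □

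## 3 Sharpness of the truncation threshold

*Proof of Theorem 2.* Here $R=1$ and (B) is trivial, so (ii) implies (i) by Theorem 1(b). Suppose that (ii) fails. For an increasing sequence $n_l$ to be chosen, define $t_l$, $\pi_l$ and $q_l$ by
$$\mathsf P(\zeta_1>t_l)=\pi_l=n_l^{1/p-1},\qquad q_l=2^{-l}n_l^{-1/p}.$$
Let $B_l$ be independent Bernoulli$(q_l)$ variables, independent of $X$, and set
$$\varepsilon=\sum_{l\ge1}\varepsilon^{(l)},\qquad\varepsilon^{(l)}=4^{-l}\,\mathbb I(\zeta_1>t_l)(B_l/q_l-1).$$
The $L^p$ norm of $\varepsilon^{(l)}$ is at most $2\cdot4^{-l}(\pi_lq_l)^{1/p}/q_l\le2^{1-l}$. Thus $\mathsf E|\varepsilon|^p<\infty$ and $\mathsf E[\varepsilon|X]=0$.

Put $m_l=4^{-l}\mathsf E[\zeta_1\mathbb I(\zeta_1>t_l)]\ge4^{-l}\pi_lt_l$. Since $t_l^2\sim2(1-1/p)\log n_l$, for large $n_l$ we have
$$n_lm_l^2\ge c\,16^{-l}n_l^{2/p-1}\log n_l .$$
Let $C_l=1+\operatorname{ess\,sup}|\sum_{j<l}\varepsilon^{(j)}|$, which depends only on $n_1,\dots,n_{l-1}$. Because (ii) fails, we can choose $n_l$ recursively so that, with $h$ evaluated at $n_l$,
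$$n_lm_l^2\ge l\,C_l^2h,\qquad n_{l-1}\pi_l\le2^{-l}.$$

Now take $n=n_l$. With probability at least $1-2^{1-l}$, no observation has both $B_l=1$ and $\zeta_1>t_l$, and none has $\zeta_1>t_j$ for any $j>l$. We may therefore replace the sample errors by copies of
$$\tilde\varepsilon=\sum_{j<l}\varepsilon^{(j)}-4^{-l}\mathbb I(\zeta_1>t_l).$$
This variable satisfies $|\tilde\varepsilon|\le C_l$, $|\mathsf E\tilde\varepsilon|\le m_l/t_l$ and $\mathsf E[\tilde\varepsilon G]=-m_l\{1+o(1)\}\phi_1$. The sample means of $\tilde\varepsilon$ and $\tilde\varepsilon G$ have total variance $O(C_l^2h/n)=o(m_l^2)$. Hence
$$\bar\varepsilon=o_{\mathsf P}(m_l),\qquad\|S/n+m_l\phi_1\|=o_{\mathsf P}(m_l).$$
Lemma 2 gives $\|\hat M\phi_1-\phi_1\|=o_{\mathsf P}(1)$, so the identity (2.7) yields
$$T_0=-m_l\{\zeta_{01}+o_{\mathsf P}(1)\}.$$

Since $\mu\equiv0$, the residual vector is a projection of the error vector, and $\sum_i\hat\varepsilon_i^2\le nC_l^2$. Lemma 4 then gives, for $q\ge1$,
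$$\mathsf E[T_q^2|\mathcal D_n]=O_{\mathsf P}(C_l^2h/n)=o_{\mathsf P}(m_l^2).$$
Thus $\hat t/|T_0|\to0$ in probability, and coverage tends to zero along $n_l$. □

## 4 Technical details for the Winsorized wild bootstrap

### 4.1 Uniform coverage and length

*Proof of Theorem 3(a).* It suffices to consider an arbitrary sequence of models in $\mathcal P$. Conditions (A1)–(A3) hold, $\|\beta\|$ is bounded, and $\mu(X)$ is uniformly sub-Gaussian. It follows that $\mathsf P(|Y|>t)\asymp t^{-p}$ for large $t$, uniformly over the class.

First take a nonrandom $\tau\asymp(n/m)^{1/p}$. The clipped responses follow the triangular array model with errors
$$\varepsilon^\tau=\psi_\tau(Y)-\mu(X)=\varepsilon-\{Y-\psi_\tau(Y)\},\qquad e^\tau=R\varepsilon^\tau .$$
We verify (T1)–(T3) and (B) for these errors.

Let $b_n=2\tau\operatorname{ess\,sup}R$. The event $|e^\tau|>b_n$ implies $|\mu(X)|>\tau$. Its probability and its contribution to $\mathsf E[(e^\tau)^2]$ are therefore smaller than every negative power of $n$. The tail bounds give
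$$v_n\asymp\tau^{2-p}\asymp\tau^2m/n,\qquad b_n^2/(nv_n)\asymp1/m\to0 .$$
By Chebyshev's inequality, $D^2/(nv_n)\to1$ in probability. Hence $\omega_{[1]}=O_{\mathsf P}(1/m)$, which gives (T3).

Apply (2.12) with $V=R\{Y-\psi_\tau(Y)\}$, $\mathcal A=\{|Y|>\tau\}$, $\pi=Cm/n$ and $1<p_0<p$. Since $\mathsf E[|V|^{p_0}\mathbb I_{\mathcal A}]\le C\tau^{p_0}m/n$,
$$n\sum_j(\mathsf E[\zeta_je^\tau])^2\le C\tau^2m^2(\log n)/n\le Cv_nm\log n=o(hv_n).$$
By Bessel's inequality, restricting to $|e^\tau|\le b_n$ has a negligible effect. This proves (T1).

Next, $|\mathsf E\varepsilon^\tau|\le C\tau m/n$, so
$$\Big(\sum_i\varepsilon_i^\tau\Big)^2+\sum_i(\varepsilon_i^\tau)^2=O_{\mathsf P}(\tau^2m^2+nv_n)=O_{\mathsf P}(mD^2).$$
As $m=o(h)$ and $v_n\to\infty$, (T2) holds.

Finally, the choice of $h$ gives $(h/n)^{1-1/p}\asymp h^{-s}\asymp r_n$. With probability tending to one,
$$\sigma_n^2\asymp hv_n/n\asymp r_n^2(\log n)^{4/p-2}.$$
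The left side of (B) is $O(h^{-2s})=O(r_n^2)$, so (B) holds because $p<2$.

Proposition 4 shows that the interval clipped at $\tau$ has length $O_{\mathsf P}(r_n(\log n)^{2/p-1})$, and that its coverage given $\mathcal D_n$ tends to $\kappa$ in probability.

It remains to replace $\tau$ by $\hat\tau$. Since $m\to\infty$, binomial concentration shows that $\hat\tau/(n/m)^{1/p}\in[C^{-1},C]$ with probability tending to one. On this event, $\hat\tau$ is one of a bounded number of nonrandom powers of two. The preceding conclusions hold simultaneously for these values. Because $\hat\tau$ is a function of $\mathcal D_n$, they also hold at $\hat\tau$. Taking expectations completes the proof. □

### 4.2 Lower bound on the length

*Proof of Theorem 3(b).* Put
$$h=\lceil n^{(p-1)/(ps+p-1)}\rceil,\qquad\pi=h/(4n),\qquad\delta_n=c_0\pi^{1-1/p}\asymp c_0r_n .$$
Draw $\theta\sim N(0,\delta_n^2I_h/h)$, and let $\mu(X)=\langle\theta,z\rangle$, where $z=(\zeta_1,\dots,\zeta_h)$. Generate
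$$Y=B\mu(X)/\pi+\varepsilon',$$
where $B$ is Bernoulli$(\pi)$, and $\varepsilon'$ is symmetric with $\mathsf P(|\varepsilon'|>t)=t^{-p}$ for $t\ge1$. The variables $\theta,X,B,\varepsilon'$ are independent.

The regression error is $\varepsilon=(B/\pi-1)\mu(X)+\varepsilon'$, which has conditional mean zero. Suppose that $\|\theta\|\le2\delta_n$, an event whose probability tends to one. For small $c_0$,
$$\mathsf E|(B/\pi-1)\mu(X)|^p\le C\pi^{1-p}\delta_n^p\le1,\qquad\sum_jj^{2s-a}\langle\beta,\phi_j\rangle^2\le Ch^{2s}\delta_n^2\le L .$$
The symmetry of $\varepsilon'$ and Markov's inequality give $t^{-p}/2\le\mathsf P(|\varepsilon|>t)\le8t^{-p}$ for $t\ge1$. The model thus belongs to $\mathcal P$, and the coverage of $I_n$ averaged over $\theta$ is at least $\kappa-o(1)$.

Now reveal all $B_i$ and $\varepsilon_i'$, in addition to the data and $X_0$. The information about $\theta$ consists of the values $\langle\theta,z_i\rangle$ for which $B_i=1$. With probability tending to one, there are at most $h/2$ of them. The posterior law of $\theta$ is then normal with covariance $(\delta_n^2/h)P$, where $P$ is a projection of rank at least $h/2$ that is independent of $z_0$.

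The posterior law of $\mu(X_0)$ is therefore normal with variance $\delta_n^2\|Pz_0\|^2/h$. This exceeds $\delta_n^2/4$ with probability tending to one. On that event, an interval shorter than $\kappa\delta_n/2$ has posterior probability at most $\kappa/2$. Averaging gives
$$\kappa-o(1)\le\kappa/2+\sup_{\mathcal P}\mathsf P(\operatorname{length}(I_n)\ge\kappa\delta_n/2)+o(1),$$
which proves the claim. □
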